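\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\WPROP}{\mathsf{WPROP}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{On the Cost of Reconciling Weighted PROPX with Pareto Optimality for Indivisible Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted proportionality up to any item (PROPX) can always be satisfied for additive chores, but Aziz and Li (2026) showed that it can conflict with Pareto optimality (PO) even when all costs are strictly positive. We determine how large this conflict can be. Consider $n$ agents with arbitrary shares and chore costs in $(0,1]$. Suppose that we may pay subsidies and discard up to $d<n$ chores, with each agent's benchmark computed from the original set of chores. In the worst case, weighted PROPX and PO together require \emph{exactly the same} subsidy as exact weighted proportionality. This holds for every symmetric norm of the subsidy vector, and it remains true for proportionality up to any $k$ chores, for every $k$. In particular, the worst-case total subsidy is $\lfloor (n-d)^2/4\rfloor/n$, and without subsidies $n-1$ chores may have to be discarded. These exact lower bounds give one agent a very large share. We show that $\Omega(n)$ discarded chores or units of subsidy may still be needed when the shares are arbitrarily close to equal and all costs are within a factor $2+\varepsilon$ of each other, for any fixed $\varepsilon>0$.
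\end{abstract}

\section{Introduction}

When chores are divided among agents with different obligations, weighted proportionality (PROP) asks that an agent with share $s_i$ bear at most an $s_i$ fraction of her cost for all the chores. Indivisibility can make this impossible, and there are two standard responses. One keeps the requirement and pays for it, by subsidizing agents~\cite{WZZ,GSW} or by splitting a few chores~\cite{SS}. The other relaxes the requirement. Proportionality up to one item (PROP1) lets an agent disregard her most costly chore, and proportionality up to any item (PROPX) lets her disregard only her least costly one. The relaxations need no outside resources, since a weighted PROPX allocation always exists~\cite{LLW}.

Pareto optimality (PO) affects the two responses differently. A Pareto improvement never increases the subsidy needed for exact proportionality. It can, however, destroy PROPX by placing a very cheap chore in an agent's bundle. Aziz et al.~\cite{ALMWZ} showed that PROPX and PO can be incompatible when some costs are zero. Aziz and Li~\cite{AL} recently showed that weighted PROPX and PO can be incompatible under strictly positive costs, for every $n\geq2$.

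The counterexamples of Aziz and Li have the fewest chores possible, so discarding one chore repairs each of them. This leaves room for the hope that PROPX retains most of its advantage over exact proportionality when efficiency is required. We therefore ask:

\begin{quote}
\textit{Under strictly positive costs, how many chores must be discarded, or how much subsidy must be paid, to obtain weighted PROPX together with PO?}
\end{quote}

We answer this question exactly. In the worst case over costs and shares, none of the advantage remains: weighted PROPX with PO is as expensive as exact weighted proportionality. Letting every agent disregard her $k$ cheapest chores does not help, however large $k$ is.

\subsection{Main Results}

All costs are additive and lie in $(0,1]$. Each agent's benchmark is computed from the full set of chores, and PO refers to the chores that are actually allocated. We write PROPX$_k$ for proportionality up to any $k$ chores.

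Our main result, Theorem~\ref{thm:main}, gives the worst-case subsidy needed for weighted PROPX$_k$ and PO when up to $d\leq n-1$ chores may be discarded. The subsidy vector may be measured in any symmetric norm. The answer does not depend on $k$, and it equals the answer for exact weighted proportionality. The following table lists the resulting worst-case values, together with the bound on violating agents from Corollary~\ref{cor:lower}. Each entry is tight for all $n\geq2$ and $k\geq1$.
\[
\begin{array}{l|c|c|c}
&\text{PROPX}_k&\text{PROPX}_k\text{ and PO}&\text{PROP}\\ \hline
\text{Discarded chores, no subsidy}&0&n-1&n-1\\
\text{Total subsidy, $d$ discards}&0&\lfloor (n-d)^2/4\rfloor/n&\lfloor (n-d)^2/4\rfloor/n\\
\text{Largest subsidy, $d$ discards}&0&(n-d-1)/n&(n-d-1)/n\\
\text{Violating agents, subject to PROP1}&0&n-1&n-1
\end{array}
\]
The last row concerns complete allocations without subsidies. Weighted envy-freeness up to one item (EF1) implies weighted PROP1. Hence, although weighted EF1 and PO allocations always exist~\cite{Mah}, there are instances in which each of them violates weighted PROPX for at least $n-1$ agents.

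The lower bounds come from one construction, a \emph{ladder} of chores, in which one agent has a share close to one and some costs are close to zero. Neither feature is needed for a linear bound. For fixed $\varepsilon>0$, Theorem~\ref{thm:near} requires $\Omega(n)$ discards or subsidy for weighted PROPX and PO, with shares arbitrarily close to equal and all costs within a factor $2+\varepsilon$. In the examples of~\cite{AL}, by comparison, the ratio between costs is unbounded as the shares approach equality.

Finally, Aziz and Li proved that any $n$ chores can be allocated in a weighted PROPX and PO manner. Theorem~\ref{thm:few} shows that, for $n\geq3$, it may be impossible to allocate even $n+1$ chores in this manner, although we may select them from $\lfloor(8n+4)/7\rfloor$ available chores.

\subsection{Other Related Work}

The closest work is that of Aziz and Li~\cite{AL}. We borrow their distinction between outer and central agents, and their use of an exchange of one chore for two, where one of the two is cheap for a particular outer agent. The new step in the ladder is to chain such exchanges so that they remain available after chores have been discarded and subsidies paid.

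\paragraph{Subsidies and Shared Chores}
Wu, Zhang and Zhou~\cite{WZZ} introduced subsidies for proportionality and proved the lower bound $\lfloor n^2/4\rfloor/n$ using identical costs. Garg, Sharma and Wu~\cite{GSW} proved the matching upper bound for arbitrary shares, improving on~\cite{WZ}. This is the total subsidy for PROP at $d=0$. The endpoint $d=n-1$ for PROP follows from the existence of proportional fractional allocations that split at most $n-1$ chores~\cite{AMS,SS}. Our upper bound interpolates between these endpoints. Its proof follows the fixed-point method of Mahara~\cite{Mah} and its adaptation to proportionality in~\cite{GSW}. The known lower bounds for PROP give nothing for our question, since under identical costs every PROPX allocation is PO.

\paragraph{Fairness up to Any Item vs.\ Efficiency}
Weighted PROP1 is compatible with fractional Pareto optimality~\cite{AMS}. Envy-freeness up to any item can be incompatible with PO for chores with positive costs~\cite{HT} and for goods with positive values~\cite{MRT}. Mahabadi, Ramakrishnan and Tarnawski~\cite{MRT} remark that, when zero values are allowed, tiny goods valued by only one agent neutralize the phrase ``up to any good.'' The analogue for chores is to add, for each agent, chores that only she finds free. Replacing these zeros by small positive costs does not preserve the argument. For example, two agents with equal shares and positive costs always have a PROPX and PO allocation~\cite{ALMWZ}.

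\section{Model and Solution Concepts}

An instance consists of agents $N=\{1,\ldots,n\}$, a nonempty set $M$ of $m$ chores, additive cost functions $c_i$ with $0<c_i(e)\leq1$, and positive shares $s_i$ that sum to one. The upper bound on costs fixes the unit of subsidy. Agent $i$'s benchmark is $\WPROP_i=s_ic_i(M)$. We write $x^+=\max\{x,0\}$, coordinatewise for vectors.

Given a set $D\subseteq M$ of \emph{discarded} chores, an allocation of $M\setminus D$ is a partition $\bX=(X_1,\ldots,X_n)$ of that set. Discarding does not change $\WPROP_i$. Recomputing the benchmarks from $M\setminus D$ would only lower them, so our lower bounds also hold under that convention.

\begin{definition}[Weighted PROPX$_k$ and subsidies]
For an integer $k\geq0$, the residual of a bundle $S$ for agent $i$ is
\[
\rho_i^k(S)=\max\bigl\{c_i(S\setminus T):T\subseteq S,\ |T|=\min\{k,|S|\}\bigr\}.
\]
The subsidy that she needs under $\bX$ is $\sigma_i^k(\bX)=(\rho_i^k(X_i)-\WPROP_i)^+$. She satisfies weighted PROPX$_k$ if $\sigma_i^k(\bX)=0$, and $\bX$ is weighted PROPX$_k$ if every agent does.
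\end{definition}

The case $k=0$ is weighted PROP, and the case $k=1$ is weighted PROPX. The subsidies are nonincreasing in $k$. An allocation is \emph{weighted PROP1} if every nonempty $X_i$ contains a chore $e$ with $c_i(X_i\setminus\{e\})\leq\WPROP_i$.

\begin{definition}[PO and fPO]
An allocation of $M\setminus D$ is Pareto optimal (PO) if no allocation of $M\setminus D$ lowers some agent's cost and raises no agent's cost. It is fractionally Pareto optimal (fPO) if no fractional allocation of $M\setminus D$ does so.
\end{definition}

A norm $\Phi$ on $\mathbb{R}^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is nondecreasing in each coordinate on $\mathbb{R}_{\geq0}^n$.

\begin{definition}[Worst-case subsidy]
For a symmetric norm $\Phi$, let
\[
V_k(n,d,\Phi)=\sup\ \min\bigl\{\Phi(\sigma^k(\bX)):|D|\leq d,\ \bX\text{ is a PO allocation of }M\setminus D\bigr\},
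\]
where the supremum is over all instances with $n$ agents.
\end{definition}

For $k=0$, the restriction to PO allocations does not affect this value. For $k\geq1$, dropping the restriction would make the value zero~\cite{LLW}. We will use the following observation.

\begin{lemma}
\label{lem:restrict}
If $\bX$ is a PO allocation of $M\setminus D$ and $R\subseteq M\setminus D$, then $(X_i\setminus R)_{i\in N}$ is a PO allocation of $M\setminus(D\cup R)$, and no residual is larger than under $\bX$.
\end{lemma}

\begin{proof}
If $\bY$ Pareto dominated the smaller allocation, then $(Y_i\cup(X_i\cap R))_{i\in N}$ would Pareto dominate $\bX$. The residual $\rho_i^k(S)$ is the sum of the $(|S|-k)^+$ largest costs in $S$, so it is monotone in $S$.
\end{proof}

\section{The cost of weighted PROPX and Pareto optimality}

\subsection{A ladder of chores}

Suppose that $r$ identical unit chores are divided among agents with benchmarks $f_1,\ldots,f_n$ that sum to $r$. An agent who takes $z_i$ chores needs a subsidy of $(z_i-f_i)^+$ for exact proportionality. The next theorem forces the same payments for weighted PROPX$_k$, up to an arbitrarily small error.

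\begin{theorem}
\label{thm:ladder}
Let $n\geq2$, $k\geq1$ and $0<\varepsilon<1$, and let $f\in[0,1]^n$ have an integer sum $r$. There is an $n$-agent instance with the following property. For every $D$ with $|D|\leq n$ and every PO allocation $\bX$ of $M\setminus D$, there are nonnegative integers $z_1,\ldots,z_n$ such that
\[
\sum_{i\in N}z_i\geq r-|D|
\qquad\text{and}\qquad
\sigma_i^k(\bX)\geq z_i-f_i-\varepsilon\quad\text{for all }i\in N.
\]
\end{theorem}

\begin{proof}
Call agent $n$ central and the other agents outer. Set
\[
B=n+k,\qquad K=nB,\qquad L=\left\lceil\frac{nK}{\varepsilon}\right\rceil,\qquad \eta=\frac{\varepsilon}{2BL}.
\]
The ladder has levels $1,\ldots,L$. Each level below $L$ contains $K$ chores, and level $L$ contains $P\geq K$ chores, where $P$ is chosen below. In addition, each outer agent $i$ has a set $A_i$ of $K$ private chores. The costs of single chores are as follows.
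\[
\begin{array}{c|ccc}
\text{Agent}&\text{level }\ell&\text{chore in }A_i&\text{chore in }A_j,\ j\neq i\\ \hline
\text{outer agent }i&1-(L-\ell)\eta&\eta/2&1\\
\text{central agent}&\ell/L&1/L&1/L
\end{array}
\]
All entries lie in $(0,1]$. For an outer agent $i$, every chore outside $A_i$ costs at least $1-L\eta$. Hence any $z\leq B$ such chores cost her at least $z-\varepsilon/2$.

Let $C=c_n(M)$. Give each outer agent the share $s_i=(f_i+\varepsilon/4)/C$, and give the remaining share to the central agent. We have $C\geq P$ and $c_i(M)\leq m$, and $m-P$ does not depend on $P$. Thus, for sufficiently large $P$, all shares are positive and
\begin{equation}
\label{eq:benchmarks}
\WPROP_i\leq f_i+\varepsilon/2\quad(i<n),
\qquad
\WPROP_n\leq C-r+f_n.
\end{equation}

Fix $D$ and $\bX$ as in the statement. The required inequality for agent $i$ is trivial when $z_i=0$. If some outer agent $i$ holds at least $B$ chores outside $A_i$, then removing $k$ of them leaves cost at least $n-\varepsilon/2$. In this case we take $z_i=n\geq r$ and set the other integers to zero.

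Assume from now on that every outer agent holds at most $B-1$ chores outside her private set. Since
\[
K-|D|-(n-1)(B-1)\geq B-1\geq k,
\]
two facts follow.
\begin{enumerate}
\item[(i)] The central agent holds at least $k$ chores of every level.
\item[(ii)] If the central agent holds no chore of $A_i$, then agent $i$ holds at least $k$ chores of $A_i$.
\end{enumerate}

For $i<n$, let $z_i$ be the number of ladder chores of level at least $2$ in $X_i$. Suppose that $z_i\geq1$, and let $e\in X_i$ have level $\ell\geq2$. By (i), the central agent holds a chore $e'$ of level $\ell-1$. If she also held a chore $a\in A_i$, she could give $\{e',a\}$ to agent $i$ in exchange for $e$. Her own cost would not change, and agent $i$'s cost would fall by $\eta/2$. This contradicts PO.

By (ii), agent $i$ therefore holds at least $k$ private chores. Removing $k$ of them shows that $\rho_i^k(X_i)\geq z_i-\varepsilon/2$. With~\eqref{eq:benchmarks}, this gives $\sigma_i^k(\bX)\geq z_i-f_i-\varepsilon$.

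It remains to consider the central agent. Apart from the chores counted by the $z_i$, the outer agents hold at most $(n-1)K+(n-1)(B-1)\leq nK-k$ chores. Each of these costs the central agent $1/L$. By (i), she can remove $k$ chores of level $1$ from her own bundle. Hence
\[
\rho_n^k(X_n)\geq C-|D|-\sum_{i<n}z_i-\frac{nK}{L}
\geq C-|D|-\sum_{i<n}z_i-\varepsilon.
\]
By~\eqref{eq:benchmarks}, the choice $z_n=(r-|D|-\sum_{i<n}z_i)^+$ satisfies both requirements.
\end{proof}

To \emph{cut} a chore means to replace it by finitely many chores whose costs, for each agent, sum to the original cost.

\begin{corollary}
\label{cor:lower}
For all $n\geq2$ and $k\geq1$, there is an $n$-agent instance with the following properties.
\begin{enumerate}
\item[(a)] If at most $n-2$ chores are discarded or cut, then no allocation is both weighted PROPX$_k$ and PO.
\item[(b)] If $d\leq n-2$ chores are discarded, then at least $n-1-d$ agents violate weighted PROPX$_k$ in every weighted PROP1 and PO allocation.
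\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ladder} with $f_i=1-1/n$, $r=n-1$ and $\varepsilon=1/(2n)$. Every agent with $z_i\geq1$ violates weighted PROPX$_k$, and such an agent exists when $|D|\leq n-2$. This proves (a) for discarded chores. If chores are cut, discard all their pieces and apply Lemma~\ref{lem:restrict}.

Weighted PROP1 implies $\sigma_i^k(\bX)\leq1$, whereas $z_i\geq2$ would give $\sigma_i^k(\bX)>1$. So in (b) every $z_i$ is $0$ or $1$, and at least $n-1-d$ of them equal $1$.
\end{proof}

\subsection{Exact bounds}

We now show that no instance is worse than the ladder. The next proposition is a variant of the price-balancing argument of Garg, Sharma and Wu~\cite{GSW}, which builds on Mahara~\cite{Mah}. To account for discards, we need the chore $e_i$ below to lie in agent $i$'s own bundle, so we give a full proof.

\begin{proposition}
\label{prop:balance}
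Every instance has an allocation $\bX$ of $M$, positive additive prices $p$, and numbers $\beta_i\geq0$ such that, with $E_i=p(X_i)-s_ip(M)$:
\begin{enumerate}
\item[(a)] $\beta_ip(e)\leq c_i(e)$ for all $i$ and $e$, with equality when $e\in X_i$;
\item[(b)] every nonempty $X_i$ contains a chore $e_i$ with $E_i-p(e_i)\leq\min_jE_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Delta=\{\beta\in\mathbb{R}_{\geq0}^n:\sum_i\beta_i=1\}$. For $\beta\in\Delta$, define
\[
p_\beta(e)=\frac{1}{\max_i\,\beta_i/c_i(e)}.
\]
These prices are positive and continuous in $\beta$ and in the costs. The \emph{tight graph} joins $i$ to $e$ when $\beta_ip_\beta(e)=c_i(e)$. Every chore has a neighbor in this graph. An allocation is \emph{tight} if it assigns each chore to a neighbor, in which case it satisfies (a).

First assume that the costs are generic, in the sense that on every cycle of the complete agent--chore graph, the two alternating sets of edges have different cost products. Then the tight graph is a forest for every $\beta$.

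Let $\theta(\beta)$ be the maximum of $\min_jE_j$ over tight allocations, at prices $p_\beta$. Let $F_i(\beta)$ be the set of chores whose only neighbor is $i$, and define
\[
C_i=\{\beta\in\Delta:\beta_i=0\}\ \cup\ \{\beta\in\Delta:p_\beta(F_i(\beta))-s_ip_\beta(M)\leq\theta(\beta)\}.
\]
These sets cover $\Delta$. Indeed, in an allocation attaining $\theta(\beta)$, an agent $i$ with the smallest $E_i$ has $F_i(\beta)\subseteq X_i$, so $\beta\in C_i$.

To see that $C_i$ is closed, let $\beta^t\to\beta$, with all $\beta^t$ in the second set of the union. Pass to a subsequence with a fixed tight graph and a fixed allocation attaining $\theta(\beta^t)$. Tight edges remain tight in the limit. Hence $F_i(\beta)\subseteq F_i(\beta^t)$ and $\theta(\beta)\geq\lim_t\theta(\beta^t)$, which gives $\beta\in C_i$.

We use the following form of the Knaster--Kuratowski--Mazurkiewicz lemma (see~\cite{Sca}): if closed sets $C_1,\ldots,C_n$ cover $\Delta$ and each $C_i$ contains the facet $\{\beta_i=0\}$, then they have a common point. Fix such a point $\beta$, and write $p$, $\theta$ and $F_i$ for the corresponding objects.

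Root each component of the tight forest at an agent. Among the tight allocations with $\min_jE_j\geq\theta$, choose $\bX$ to maximize the number of chores that are assigned to one of their children. Suppose that $X_i\neq\emptyset$ and that $E_i-p(e)>\theta$ for all $e\in X_i$. If agent $i$ held a child chore that itself has a child $j$, we could pass this chore to $j$. All the values $E_1,\ldots,E_n$ would remain at least $\theta$, contrary to the choice of $\bX$. So $X_i$ consists of $F_i$ and possibly the parent of $i$. In either case some $e\in X_i$ satisfies $X_i\setminus\{e\}\subseteq F_i$. Since $X_i\neq\emptyset$, we have $\beta_i>0$, and so $\beta\in C_i$ gives $E_i-p(e)\leq\theta$. This contradiction proves (b).

For arbitrary positive costs, take a sequence of generic costs converging to them. Along a subsequence, $\beta$ converges while $\bX$ and the chores $e_i$ are fixed. Conditions (a) and (b) pass to the limit.
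\end{proof}

To state the main result, let
\[
\mathcal B_n=\Bigl\{x\in\mathbb{R}^n:x_1\geq\cdots\geq x_n,\ \ x_1-x_n\leq1,\ \ \sum_ix_i=0\Bigr\}.
\]
For $x\in\mathcal B_n$, let $x^{[d]}=(0,\ldots,0,x_{d+1}^+,\ldots,x_n^+)\in\mathbb{R}^n$.

\begin{theorem}
\label{thm:main}
Let $n\geq2$ and $0\leq d\leq n-1$, and let $\Phi$ be a symmetric norm. For every $k\geq0$,
\[
V_k(n,d,\Phi)=V_0(n,d,\Phi)=\max_{x\in\mathcal B_n}\Phi(x^{[d]}).
\]
In every instance, the upper bound is met by an allocation that is fPO and weighted PROP1 and in which at most $n-1-d$ agents violate weighted PROP.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $\bX$, $p$ and $\beta$ from Proposition~\ref{prop:balance}. Scale $p$ and $\beta$ inversely so that the largest price is $1$. Since costs are at most $1$, condition (a) gives $\beta_i\leq1$. It also gives
\begin{equation}
\label{eq:price}
c_i(S)-\WPROP_i\leq\beta_i\bigl(p(S)-s_ip(M)\bigr)\qquad\text{for all }S\subseteq X_i.
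\end{equation}
Relabel the agents so that $E_1\geq\cdots\geq E_n$. These numbers sum to zero, so $E_n\leq0$. If $E_1>0$, then $X_1\neq\emptyset$, and (b) gives $E_1-E_n\leq1$. Otherwise all $E_i$ are zero. Thus $E\in\mathcal B_n$.

By (b) and~\eqref{eq:price}, every agent with a nonempty bundle becomes proportional when $e_i$ is removed. Discard $e_i$ for each $i\leq d$ with $E_i>0$, and call the resulting allocation $\bY$. It is weighted PROP1, and~\eqref{eq:price} gives $\sigma^k(\bY)\leq\sigma^0(\bY)\leq E^{[d]}$ coordinatewise. The last vector has at most $n-1-d$ positive coordinates.

To verify fPO, let $y$ be a fractional allocation of the same chores with $c_i(y_i)\leq c_i(Y_i)$ for all $i$. An agent with $\beta_i=0$ receives nothing under $\bY$, and hence nothing under $y$. For every other agent,
\[
p(y_i)\leq c_i(y_i)/\beta_i\leq c_i(Y_i)/\beta_i=p(Y_i).
\]
Both allocations have the same total price, so all these inequalities are equalities. No agent strictly improves.

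\emph{Lower bound.} Since $V_0\geq V_1$, we may assume that $k\geq1$. Fix $x\in\mathcal B_n$, and let $r$ be its number of positive coordinates. We may assume that $d<r\leq n-1$, since otherwise $x^{[d]}=0$. Put $f_i=1-x_i$ for $i\leq r$ and $f_i=-x_i$ for $i>r$. Then $f\in[0,1]^n$ and $\sum_if_i=r$. We claim that every nonnegative integer vector $z$ with $\sum_iz_i\geq r-d$ satisfies
\begin{equation}
\label{eq:unit}
\Phi\bigl((z-f)^+\bigr)\geq\Phi(x^{[d]}).
\end{equation}

By monotonicity, assume that $\sum_iz_i=r-d$. If some $z_i\geq2$, then some $z_j=0$, and we move one unit from $z_i$ to $z_j$. With $a=z_i-f_i\geq1$, the two affected coordinates of $(z-f)^+$ change from $(a,0)$ to at most $(a-1,1)$. The latter pair is a convex combination of $(a,0)$ and $(0,a)$, so the norm does not increase. We may therefore assume that $z\in\{0,1\}^n$.

The vector $(z-f)^+$ now consists of $r-d$ of the numbers $1-f_i$, together with zeros. These numbers equal $x_i$ for $i\leq r$, and they equal $1+x_i\geq x_1$ for $i>r$. The $r-d$ smallest of them are thus $x_{d+1},\ldots,x_r$, which proves~\eqref{eq:unit}.

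Apply Theorem~\ref{thm:ladder} to $f$. For every PO allocation $\bX$ with at most $d$ discards, it provides such a vector $z$ with $(z-f)^+\leq\sigma^k(\bX)+\varepsilon\mathbf 1$. Hence $\Phi(\sigma^k(\bX))\geq\Phi(x^{[d]})-\varepsilon\Phi(\mathbf 1)$. Letting $\varepsilon$ tend to zero completes the proof.
\end{proof}

\begin{corollary}
\label{cor:values}
Let $n\geq2$, $k\geq0$ and $0\leq d\leq n-1$. When up to $d$ chores may be discarded, the worst-case total subsidy and the worst-case largest subsidy for weighted PROPX$_k$ and PO are, respectively,
\[
\frac1n\left\lfloor\frac{(n-d)^2}{4}\right\rfloor
\qquad\text{and}\qquad
\frac{n-d-1}{n}.
\]
In particular, discarding $n-1$ chores always suffices without subsidies.
\end{corollary}

\begin{proof}
Let $x\in\mathcal B_n$ have $r>d$ positive coordinates, with sum $S$. The average of these coordinates exceeds the average of the others by $S/r+S/(n-r)$, which is at most $1$. Thus $S/r\leq(n-r)/n$, and
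\[
\|x^{[d]}\|_1\leq(r-d)\frac Sr\leq\frac{(r-d)(n-r)}{n}.
\]
Equality holds for the vector with $r$ coordinates equal to $1-r/n$ and the others equal to $-r/n$. Maximizing over $r$ gives the first formula.

For the second, $0=\sum_ix_i\geq(d+1)x_{d+1}+(n-d-1)(x_{d+1}-1)$. Hence $x_{d+1}\leq(n-d-1)/n$, with equality for the same vector when $r=d+1$.
\end{proof}

\subsection{Nearly equal shares}

The ladder uses very unequal shares and very unequal costs. A linear lower bound for weighted PROPX holds without either.

\begin{theorem}
\label{thm:near}
Let $0<\gamma\leq1/8$, $\delta>0$ and $n\geq16/\gamma^2$. There is an $n$-agent instance with all costs in $[1/2-2\gamma,1]$ and $\max_is_i\leq(1+\delta)\min_is_i$ such that, for every $D$ and every PO allocation $\bX$ of $M\setminus D$,
\[
|D|+\frac{9}{\gamma^2}\sum_{i\in N}\sigma_i^1(\bX)\ \geq\ \frac{\gamma^2n}{8}-2.
\]
\end{theorem}

\begin{proof}
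There are $t=\lfloor\gamma n/2\rfloor$ outer agents and $n-t$ central agents. Let $\eta=\gamma^2/8$. For a positive integer $q$, put
\[
u=q-\frac12+\gamma-\eta-\frac tn,\qquad v=q-\eta,\qquad C_0=tu+(n-t)v,\qquad C=\lfloor C_0\rfloor.
\]
Then $1/2\leq u\leq v$, and so $C\geq t$. Each outer agent has share $u/C_0\leq1/n$, and each central agent has share $v/C_0$. Choose $q$ so large that $v\leq(1+\delta)u$. Since $t\gamma-t^2/n=\gamma^2n/4-(\gamma n/2-t)^2/n\geq\gamma^2n/4-1$, we have
\begin{equation}
\label{eq:total}
C\geq nq-\frac t2+\frac{\gamma^2n}{8}-2.
\end{equation}

There are two \emph{light} chores $a_i,b_i$ for each outer agent $i$, and there are $C-t$ \emph{heavy} chores.
\[
\begin{array}{c|cccc}
\text{Agent}&a_i&b_i&\text{other light chore}&\text{heavy chore}\\ \hline
\text{outer agent }i&1/2-2\gamma&1/2+\gamma&1&1\\
\text{central agents}&1/2&1/2&1/2&1
\end{array}
\]
Write $c$ for the common cost function of the central agents. We have $c(M)=C$, and $c_i(M)\leq C+t$ for outer agents. The benchmark of a central agent is therefore at most $q-\eta$. That of an outer agent is at most $u+t/n=q-1/2+\gamma-\eta$.

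First suppose that $\sigma_i^1(\bX)<\eta$ for all $i$. Any $q+1$ chores have residual at least $(q-1)+(1/2+\gamma)$ for an outer agent, so she holds at most $q$ chores. A central agent $j$ has residual below $q$. If she holds only heavy chores, she holds at most $q$ of them. Otherwise $c(X_j)<q+1/2$, and $c(X_j)$ is a multiple of $1/2$. Thus $g_j=q-c(X_j)$ is nonnegative for every agent $j$, outer or central.

Call a light chore \emph{wasted} if it is held by an outer agent, or by a central agent who has no other light chore. An agent $j$ with $h$ wasted chores has $g_j\geq h/2$. An agent $j$ with an empty bundle has $g_j\geq1$.

Consider an outer agent $i$ with $a_i,b_i\notin D$. We claim that $X_i$ is empty or that one of $a_i,b_i$ is wasted. Otherwise, $a_i$ and $b_i$ are held by central agents $j$ and $j'$, each of whom has at least two light chores, and $X_i$ contains a chore $e$ with $c_i(e)=1$. If $e$ is light, exchange $e$ and $a_i$. If $e$ is heavy, give $a_i$ and $b_i$ to agent $i$ and give $e$ to agent $j$; when $j\neq j'$, also move another light chore from $j$ to $j'$. In each case the central agents keep their costs and agent $i$ strictly improves. This contradicts PO and proves the claim.

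Let $\ell$ be the number of light chores in $D$. The claim applies to at least $t-\ell$ outer agents, and their pairs $\{a_i,b_i\}$ are disjoint. Hence
\[
\frac{t-\ell}{2}\leq\sum_{j\in N}g_j=nq-C+c(D)=nq-C+|D|-\frac\ell2.
\]
With~\eqref{eq:total}, this gives $|D|\geq\gamma^2n/8-2$.

Now allow arbitrary subsidies $\sigma_i=\sigma_i^1(\bX)$. For each agent with $\sigma_i\geq\eta$, repeatedly discard her cheapest chore until she satisfies weighted PROPX. Every cost is at least $1/4$, so each step lowers her residual by at least $1/4$. She discards at most $4\sigma_i+1\leq(4+1/\eta)\sigma_i\leq9\sigma_i/\gamma^2$ chores. The resulting allocation is PO by Lemma~\ref{lem:restrict}, and the previous case applies to it.
\end{proof}

\subsection{Number of chores}

Under strictly positive costs, a weighted PROPX and PO allocation exists whenever $m\leq n$~\cite{AL}. For $m>n$, discarding $m-n$ chores therefore always suffices. This bound is exact for a linear range of $m$. The construction below extends the $(n+1)$-chore example of~\cite{AL} to several central agents.

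\begin{theorem}
\label{thm:few}
Let $n\geq3$ and $n<m\leq(8n+4)/7$. There is an instance with $n$ agents and $m$ chores in which no set of more than $n$ chores has a weighted PROPX and PO allocation.
\end{theorem}

\begin{proof}
Let $t=\lfloor m/2\rfloor$, so that $t\leq n-1$. Agents $1,\ldots,t$ are outer, and the others are central. There are $t+1$ light chores $a_0,a_1,\ldots,a_t$ and $m-t-1$ heavy chores. For a parameter $0<\varepsilon<1/3$, the costs are as follows.
\[
\begin{array}{c|ccc|c}
\text{Agent}&a_i&\text{other light chore}&\text{heavy chore}&\text{total}\\ \hline
\text{outer agent }i&\varepsilon&1-2\varepsilon&1&\leq m-1\\
\text{central agents}&1/2&1/2&1&(2m-t-1)/2
\end{array}
\]
We choose positive shares below $1/(m-1)$ for the outer agents and below $2/(2m-t-1)$ for the central agents. Such shares exist if
\[
\frac{t}{m-1}+\frac{2(n-t)}{2m-t-1}>1,
\]
or equivalently, if $2n(m-1)>2(m-1)^2-(t-1)(m-1-t)$. Since $(t-1)(m-1-t)\geq(m-1)(m-3)/4$, this follows from $8n>7m-5$. Having fixed the shares, choose $\varepsilon$ so small that $s_i(m-1)<1-2\varepsilon$ for every outer agent $i$.

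Consider a weighted PROPX and PO allocation of some set of chores. An outer agent has benchmark below $1-2\varepsilon$, so she holds at most one chore. A central agent has benchmark below $1$, so she holds at most one chore or exactly two light chores. Let $h$ be the number of central agents with two chores. If $h=0$, at most $n$ chores are allocated.

If $h\geq1$, then at least $2h-1$ of the chores $a_1,\ldots,a_t$ lie in these pairs. For each such $a_i$, agent $i$ has an empty bundle. Indeed, she could exchange a light chore for $a_i$, or a heavy chore for the whole pair containing $a_i$. Either exchange lowers her cost and leaves the central agent's cost unchanged. The number of allocated chores is therefore at most $n+h-(2h-1)\leq n$.
\end{proof}

\section{Conclusion}

For strictly positive additive costs and arbitrary shares, requiring Pareto optimality removes the worst-case advantage of weighted PROPX over exact weighted proportionality. The two notions need the same number of discarded chores and the same subsidy in every symmetric norm, and the same is true of PROPX$_k$ for every $k$. For weighted PROPX, the cost remains linear in $n$ when shares are nearly equal and costs are within a fixed factor above two.

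Our lower bounds do not cover exactly equal shares. Two further questions concern the limits of the constructions. Are weighted PROPX and PO always compatible when each agent's costs are within a factor of two? How many chores must an instance have before $n-1$ of them may need to be discarded?

\end{document}
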